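\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{thm}[mydef]{Theorem}
\newtheorem{lem}[mydef]{Lemma}
\newtheorem{cor}[mydef]{Corollary}

\newcommand\B{\mathbb{B}}
\newcommand\E{\mathbb{E}}

\title{A Short Proof of the Loss Bound\\ for the Speed Prior $S_{Kt}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Filan, Leike
and Hutter that the speed prior $S_{Kt}$ predicts every measure estimable in
polynomial time by a semimeasure. The original proof analyses an arithmetic
decoder and then invokes Hutter's unit loss bound. We replace the decoder by a
sampler that makes one comparison per output bit, and we derive the unit loss
bound from a single betting strategy. The hypotheses are those of the original
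theorem, and so are the coefficients in the loss bound.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

Suppose that bits $x_1, x_2, \dotsc$ are generated by an unknown measure $\mu$,
and that each must be predicted from its predecessors. The prior of
\citet{solomonoff1964} does this well for every computable $\mu$, but cannot
itself be computed. Speed priors, introduced by \citet{schmidhuber2002}, regain
computability by charging programs for their running time.

\citet{filan2016} defined the speed prior $S_{Kt}$ and showed that this charge
does little harm when $\mu$ is estimable in polynomial time by a semimeasure.
If a predictor that knows $\mu$ has expected loss $L$ over $n$ steps, then
predicting with $S_{Kt}$ adds at most $2D_n + 2\sqrt{LD_n}$, where
$D_n = O(\log n)$. Their proof is the only one we know of; the later account of
\citet[Sec.~3.6.2]{leike2016} quotes its main estimate.

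That proof has two parts. The first bounds the relative entropy between $\mu$
and $S_{Kt}$. It builds an arithmetic decoder, finds a short program for each
string $x$ by fitting a dyadic interval inside the interval of $x$, bounds the
running time of that program in terms of $|x|$ and $-\log\mu(x)$, and removes
the latter quantity by an entropy estimate. The second part is an appeal to the
unit loss bound \citep[Thm.~3.48]{hutter2005}. \citet{hutter2003} proves this
bound by reducing it to a pair of two-variable inequalities and examining their
critical points and boundary values. A shorter route through the Hellinger
distance \citep{hutter2007} loses a factor of $\sqrt2$ in the square-root term.

We simplify both parts. For the first, we observe that short programs are not
needed: $S_{Kt}$ sums over programs, so only the total weight of the fast ones
matters. We can therefore spend fresh coin flips on every output bit, which
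gives a running time that is polynomial on all inputs. For the second, we let a
gambler bet that the $S_{Kt}$-based predictor will lose more than its rival.
According to $S_{Kt}$ these bets are at best fair, so the gambler's expected
log-capital under $\mu$ is at most the relative entropy. Choosing the stake
gives the loss bound.

Both devices have precedents. Passing from computable to samplable
distributions, and rounding probabilities to binary fractions at the cost of a
constant factor, are standard in average-case complexity
\citep{gurevich1991, bendavid1992}. Testing a distribution by betting against
it goes back to \citet{ville1939}, and the link between log-capital and
information to \citet{kelly1956}. Our gambler's capital has the form of the
weights in the Prod algorithm \citep{cesabianchi2007}, applied to loss
differences as by \citet{gaillard2014}, and related supermartingales are used
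in defensive forecasting \citep{chernov2010}. Our contribution is the proof
assembled from these ideas.

Sections~\ref{sec:preliminaries} and~\ref{sec:speed-prior} give the
definitions. Section~\ref{sec:loss-bounds} contains the proof, which relies on
none of the results cited above.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Setup and notation}

Let $\B = \{0,1\}$, let $\B^*$ be the set of finite binary strings, and let
$\epsilon$ be the empty string. A string $x$ has length $|x|$, and we abbreviate
$x_{1:t} = x_1 \dotsm x_t$ and $x_{<t} = x_{1:t-1}$.

Our machine model is that of \citet{filan2016}. A monotone Turing machine reads
its input and writes its output from left to right, at most one bit per step.
We fix a universal monotone machine $U$ with polynomial overhead. This means
that for every monotone machine $T$ there are a string $I(T)$ and a polynomial
$q_T$ such that, whenever $T$ on input $\omega$ prints $x$ within $k$ steps,
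$U$ on input $I(T)\omega$ prints $x$ within $q_T(k)$ steps. The notation
$p \to x$ means that $U$ has read exactly $p$ at the moment its output becomes
$x$, and $t(p,x)$ is the number of steps taken up to that moment.

\subsection{Semimeasures}

\begin{mydef}
A function $\rho : \B^* \to [0,1]$ is a \emph{semimeasure} if
$\rho(x0) + \rho(x1) \leq \rho(x)$ for every $x$. It is a \emph{measure} if
equality always holds and $\rho(\epsilon) = 1$.
\end{mydef}

For $b \in \B$ we put $\rho(b \mid x) := \rho(xb)/\rho(x)$, taking this to be
$0$ if $\rho(x) = 0$. The \emph{relative entropy} between a measure $\mu$ and
an everywhere positive semimeasure $\rho$ is
\[
  D_n(\mu \| \rho) := \E_\mu\left[\ln \frac{\mu(x_{1:n})}{\rho(x_{1:n})}\right].
\]

\section{The speed prior}
\label{sec:speed-prior}

For nonempty $x$, the prior of \citet{filan2016} is
\[
  S_{Kt}(x) := \sum_{p \to x} \frac{2^{-|p|}}{t(p,x)}.
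\]
We set $S_{Kt}(\epsilon) := 1$, a choice that affects no prediction.

It helps to read this sum as an expectation. Run $U$ on fair coin flips, and
let $\tau(x)$ be the step at which its output becomes $x$, or $\infty$ if that
never happens. The event $\tau(x) < \infty$ is the disjoint union, over
$p \to x$, of the events that the input begins with $p$. Hence, for nonempty
$x$,
\begin{equation}
  S_{Kt}(x) = \E\left[1/\tau(x)\right]. \label{eq:expectation}
\end{equation}
On any run, at most one of $\tau(x0)$ and $\tau(x1)$ is finite, and both are at
least $\max\{1, \tau(x)\}$. So $S_{Kt}$ is a semimeasure. It is everywhere
positive, because $U$ simulates the machine that copies its input.

\section{Loss bounds}
\label{sec:loss-bounds}

We first describe the environments and predictors that the theorem concerns.

\begin{mydef}
A semimeasure $\nu$ is \emph{finitely computable in polynomial time} if its
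values are rational, and a numerator and denominator of $\nu(x)$ can be
computed in time polynomial in $|x|$. A measure $\mu$ is \emph{estimable in
polynomial time by $\nu$} if, in addition, there is a constant $c > 0$ with
$\nu(x)/c \leq \mu(x) \leq c\,\nu(x)$ for all $x$.
\end{mydef}

A predictor $\Lambda$ chooses $y_t^\Lambda \in \B$ as a function of $x_{<t}$,
and then suffers the loss $\ell(x_t, y_t^\Lambda) \in [0,1]$. The function
$\ell$ may vary with $t$. The expected loss over $n$ steps is
\[
  L^\Lambda_{n\mu} := \E_\mu\left[\sum_{t=1}^n \ell(x_t, y_t^\Lambda)\right].
\]
For a semimeasure $\rho$, the predictor $\Lambda_\rho$ chooses a $y$ of least
$\rho$-expected loss, that is, one minimising
$\sum_{x_t} \rho(x_{1:t})\,\ell(x_t, y)$. Ties may be broken by any rule.

\begin{thm}[\emph{Filan, Leike and Hutter}]\label{thm:main}
Let $\mu$ be a measure estimable in polynomial time by a semimeasure $\nu$, and
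let $D_n := D_n(\mu \| S_{Kt})$. Then $D_n = O(\log n)$, and for all $n \geq 1$,
\[
  L^{\Lambda_{S_{Kt}}}_{n\mu} - L^{\Lambda_\mu}_{n\mu}
  \leq 2D_n + 2\sqrt{L^{\Lambda_\mu}_{n\mu} D_n}.
\]
\end{thm}

This is Theorem~9 in the arXiv version of their paper. As there, the constant
in $O(\log n)$ depends on the environment. We deduce the theorem from two
lemmas, of which the first supplies the fast programs.

\begin{lem}[\emph{Sampling}]\label{lem:sampling}
Let the semimeasure $\nu$ be finitely computable in polynomial time. There is a
monotone machine $T$ that prints its first $n$ bits in time polynomial in $n$,
uniformly over all infinite inputs, and whose output on fair coin flips begins
with $x$ with probability at least $\nu(x)/2$, for every $x \in \B^*$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
In round $t = 1, 2, \dotsc$, let $z$ be the $t-1$ bits printed so far, and put
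$a := \nu(0 \mid z)$ and $N := 2^{t+1}$. The machine reads $t+1$ new input bits
as an integer $r \in \{0, \dotsc, N-1\}$, and
\[
  \text{prints $0$ if $r < (N-1)a$, and prints $1$ otherwise.}
\]
This takes two evaluations of $\nu$ and one comparison of rationals with
polynomially many digits, which proves the time bound.

The number of values of $r$ that give $0$ is
$\lceil (N-1)a \rceil \geq (N-1)\,\nu(0 \mid z)$. The number that give $1$ is
\[
  N - \lceil (N-1)a \rceil \geq (N-1)(1-a) \geq (N-1)\,\nu(1 \mid z).
\]
So, given $z$, each bit $b$ is printed with probability at least
$(1 - 2^{-t-1})\,\nu(b \mid z)$. If $\nu(x) = 0$ there is nothing to prove.
Otherwise the output begins with $x$ with probability at least
\[
  \prod_{t=1}^{|x|} (1 - 2^{-t-1})\,\nu(x_t \mid x_{<t})
  \geq \Bigl(1 - \sum_{t=1}^\infty 2^{-t-1}\Bigr) \frac{\nu(x)}{\nu(\epsilon)}
  \geq \frac{\nu(x)}{2}. \qedhere
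\]
\end{proof}

The second lemma is the unit loss bound of \citet{hutter2003}, stated for an
arbitrary positive semimeasure.

\begin{lem}[\emph{Betting}]\label{lem:betting}
Let $\mu$ be a measure, $\rho$ an everywhere positive semimeasure, and
$\Lambda$ any predictor. Write $L := L^\Lambda_{n\mu}$,
$R := L^{\Lambda_\rho}_{n\mu} - L$ and $D := D_n(\mu \| \rho)$. Then $D \geq 0$
and
\[
  R \leq D + \sqrt{D^2 + 4LD} \leq 2D + 2\sqrt{LD}.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:betting}]
Let $u_t$ and $v_t$ be the losses of $\Lambda_\rho$ and $\Lambda$ at step $t$.
Both are functions of $x_{1:t}$. Fix $s \geq 0$, and define the gambler's
capital by
\[
  W(\epsilon) := 1, \qquad
  W(x_{1:t}) := W(x_{<t}) \bigl(1 + (u_t - v_t)\tanh s\bigr).
\]
It is positive, since $0 \leq \tanh s < 1$. The definition of $\Lambda_\rho$
gives $\sum_{x_t} \rho(x_{1:t})(u_t - v_t) \leq 0$, so
\[
  \sum_{x_t} \rho(x_{1:t}) W(x_{1:t}) \leq \rho(x_{<t}) W(x_{<t}).
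\]
By induction, $\sum_{x \in \B^n} \rho(x) W(x) \leq 1$. Jensen's inequality now
gives
\begin{equation}
  \E_\mu[\ln W(x_{1:n})] - D
  = \E_\mu\left[\ln \frac{\rho(x_{1:n}) W(x_{1:n})}{\mu(x_{1:n})}\right]
  \leq \ln \sum_{x \in \B^n} \rho(x) W(x) \leq 0. \label{eq:capital}
\end{equation}

To bound the capital from below, we use that for all $u, v \in [0,1]$,
\begin{equation}
  \ln\bigl(1 + (u - v)\tanh s\bigr) \geq s(u - v) - \frac{s^2}{2}(u + v).
  \label{eq:corners}
\end{equation}
The left side is concave in $(u,v)$ and the right side is linear, so it
suffices to check the corners of the square. If $u = v$, the left side is $0$
and the right side is at most $0$. At the other two corners,
\[
  \ln(1 \pm \tanh s) = \pm s - \ln\cosh s \geq \pm s - s^2/2,
\]
where $\cosh s \leq e^{s^2/2}$ follows by comparing power series.

Sum \eqref{eq:corners} over the $n$ steps, take expectations, and apply
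\eqref{eq:capital}:
\[
  sR - \frac{s^2}{2}(R + 2L) \leq D \qquad \text{for all } s \geq 0.
\]
Taking $s = 0$ shows that $D \geq 0$, which settles the case $R \leq 0$. If
$R > 0$, taking $s = R/(R + 2L)$ gives $R^2 \leq 2D(R + 2L)$, that is,
$(R - D)^2 \leq D^2 + 4LD$. This proves the first inequality of the lemma. The
second follows from $\sqrt{\alpha + \beta} \leq \sqrt\alpha + \sqrt\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T$ be the machine of Lemma~\ref{lem:sampling}, let $f$ be its polynomial
time bound, and let $x \in \B^n$. With probability at least
$2^{-|I(T)|}\nu(x)/2$, the coin flips fed to $U$ consist of $I(T)$ followed by
an input on which $T$ prints $x$. In that event $\tau(x) \leq q_T(f(n))$. By
\eqref{eq:expectation} and $\mu \leq c\,\nu$,
\begin{equation}
  S_{Kt}(x) \geq \frac{\mu(x)}{g(n)},
  \qquad \text{where } g(n) := c\,2^{|I(T)|+1} q_T(f(n)). \label{eq:dominance}
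\end{equation}
Since $g$ is a polynomial, $D_n \leq \ln g(n) = O(\log n)$. The loss bound is
Lemma~\ref{lem:betting} with $\rho = S_{Kt}$ and $\Lambda = \Lambda_\mu$.
\end{proof}

We also recover the statements that \citet{filan2016} attach to their theorem
in a footnote and a corollary.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm:main}, $D_n = \Theta(\log n)$ and
\[
  \sqrt{L^{\Lambda_{S_{Kt}}}_{n\mu}} - \sqrt{L^{\Lambda_\mu}_{n\mu}}
  \leq \sqrt{2D_n}.
\]
If $\mu$ is concentrated on one sequence and correct predictions cost nothing,
then $L^{\Lambda_{S_{Kt}}}_{n\mu} \leq 2D_n$.
\end{cor}

\begin{proof}
A run of $U$ prints at most one string of length $n$ and needs at least $n$
steps to do so. By \eqref{eq:expectation},
$\sum_{x \in \B^n} S_{Kt}(x) \leq 1/n$, so $D_n \geq \ln n$ by Jensen's
inequality. With $L := L^{\Lambda_\mu}_{n\mu}$, the displayed bound follows from
the theorem because $L + 2D_n + 2\sqrt{LD_n} \leq (\sqrt{L} + \sqrt{2D_n})^2$.
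The last claim is the case $L = 0$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof above rests on one count, in Lemma~\ref{lem:sampling}, and one
inequality checked at the corners of a square, in Lemma~\ref{lem:betting}. It
needs no nested intervals, monotone complexity or entropy estimate. Nor does it
compare the conditional probabilities of $\mu$ with those of $S_{Kt}$, so the
chain rule and the inequalities between divergences used in earlier proofs of
the unit loss bound also drop out.

The pointwise bound \eqref{eq:dominance} is not new: \citet{filan2016} deduce
it from their decoder in their closing discussion. Our derivation uses only
that $\mu$ is dominated by the output distribution of a monotone machine that
prints $n$ bits in polynomial time. Theorem~\ref{thm:main} therefore holds for
every such $\mu$, whether or not its probabilities can be estimated
efficiently. In a different learning problem, \citet{voitovych2026} similarly
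use universal distributions that dominate all processes samplable within a
given time bound.

Lemma~\ref{lem:betting} also gives the sharper form $D + \sqrt{D^2 + 4LD}$ of
the unit loss bound. \citet{hutter2003} states this form but postpones its
proof, reporting that the argument then available was very long and partly
numerical or graphical. The betting proof applies without change to any finite
alphabet, and to any set of actions over which the least expected loss is
attained.

The arithmetic decoder does provide something that our sampler does not, namely
a single program for $x$ of length $-\log_2\nu(x) + O(1)$. The sampler reads
$n(n+3)/2$ bits to print $n$. This is harmless for $S_{Kt}$, which weights a
program by its coin-flipping probability $2^{-|p|}$ before dividing by its
running time. Schmidhuber's original prior in effect uses the weight
$2^{-2|p|}$ \citep{filan2016}, under which extra coin flips are expensive. Our
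argument therefore does not answer the question, raised in that paper, of how
well his prior predicts stochastic sequences.

\end{document}
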